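\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Vad}{\mathcal{V}_{ad}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf A short proof of the local maximum principle\\ for robust control of quadratic BSDEs}
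\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
We give a short proof of the maximum principle of Hao, Wen and Zhang for mean-field
forward-backward systems whose generator is quadratic in $z$ and whose coefficients depend on an
uncertain parameter $\theta$. As in their paper, the control domain is convex, the terminal function
and its gradient are bounded and continuous, and the other coefficients have Lipschitz gradients.
The data are Lipschitz in $\theta$, and the law of $\theta$ ranges over a weakly compact convex set.
The proof combines one weighted $L^2$ estimate, an exact formula for the difference of two costs, and
the minimax theorem. It uses neither variational equations nor the continuity of the adjoint
processes in $\theta$. Under convexity assumptions, the same formula gives the sufficient condition.

\medskip
\noindent{\bf Key words:} quadratic BSDE, maximum principle, model uncertainty, robust control,
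minimax theorem

\medskip
\noindent{\bf AMS subject classifications.} 93E20, 60H10, 49K35

\section{Introduction}

A stochastic maximum principle turns the optimality of a control into a pointwise condition on a
Hamiltonian. Peng obtained the general form for controlled diffusions in \cite{Peng90}, and a local
form for recursive problems with a convex control domain in \cite{Peng93}. Hu \cite{Hu17} treated
recursive problems on nonconvex domains. Among uncertain models, Hu and Ji \cite{HJ} considered an
ambiguous volatility, and Hu and Wang \cite{HW} considered a parameter whose law is only known to lie
in a given set. The method of \cite{HW} was later used by Hao, Wen and Xiong \cite{HWX} and, for
mean-field systems with jumps, by Li, Li and Peng \cite{LLP}.

Hao, Wen and Zhang \cite{HWZ} extended \cite{HW} to quadratic generators, and their theorem is the
subject of this paper. Let $(\Theta,\dist)$ be a Polish space and $V\subset\R^k$ a nonempty convex
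set. For $\theta\in\Theta$ and a $V$-valued control $v$, the state
$(X^v_\theta,Y^v_\theta,Z^v_\theta)$ takes values in $\R^n\times\R\times\R^d$ and solves
\begin{equation}\label{state}
\left\{
\begin{aligned}
dX^v_\theta(t)&=b_\theta\big(t,X^v_\theta(t),\E[X^v_\theta(t)],v(t)\big)dt
   +\sigma_\theta\big(t,X^v_\theta(t),v(t)\big)dW(t),\\
dY^v_\theta(t)&=-f_\theta\big(t,X^v_\theta(t),\E[X^v_\theta(t)],Y^v_\theta(t),Z^v_\theta(t),v(t)\big)dt
   +Z^v_\theta(t)^\top dW(t),\\
X^v_\theta(0)&=x_0,\qquad Y^v_\theta(T)=\Phi_\theta\big(X^v_\theta(T),\E[X^v_\theta(T)]\big).
\end{aligned}
\right.
\end{equation}
Given a weakly compact convex set $\cQ$ of probability measures on $\Theta$, one minimizes
\begin{equation}\label{cost}
J(v)=\sup_{Q\in\cQ}\int_\Theta g_\theta(v)\,Q(d\theta),\qquad
g_\theta(v):=\E\big[\phi_\theta(X^v_\theta(T))\big]+\gamma_\theta(Y^v_\theta(0)).
\end{equation}
The function $\Phi_\theta$ is bounded, $f_\theta$ grows at most quadratically in $z$, and the data are
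differentiable in the state and the control and Lipschitz in $\theta$; see
Assumptions~\ref{A1} and~\ref{A2}. The main theorem of \cite{HWZ} (Theorem 5.5 there,
Theorem~\ref{main} below) says that for an optimal control $\bar v$ there is a measure $\bar Q$
attaining the supremum in $J(\bar v)$ such that
\[
\int_\Theta\big\langle\partial_vH_\theta(t),u-\bar v(t)\big\rangle\,\bar Q(d\theta)\ge0,
\qquad u\in V,\quad dt\times d\PP\text{-a.e.}
\]
Here $H_\theta$ is the Hamiltonian, evaluated along the optimal state and its adjoint processes.

The theory of quadratic BSDEs begins with Kobylanski \cite{Kob}, who solved them for bounded terminal
values. Differentiating such an equation produces a linear BSDE with an unbounded coefficient of BMO
type. Estimates for these linear equations were developed by Ankirchner, Imkeller and dos Reis
\cite{AIR}, by Briand and Confortola \cite{BC}, and, for control problems, by Hu, Ji and Xu
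\cite{HJX}. More recently, Hu, Li and Wen \cite{HLW} proved a maximum principle for a single model
with a convex generator and an unbounded terminal value.

The proof in \cite{HWZ} has to overcome three difficulties, which we handle as follows.
(i) There, the variational BSDE has an unbounded coefficient, and the difference quotients of the state
must converge to its solution uniformly in $\theta$. We never differentiate the state. It\^o's formula
writes $g_\theta(v)-g_\theta(\bar v)$ as a term linear in $v-\bar v$ plus Taylor remainders of the
coefficients (Lemma~\ref{identity}). To bound the remainders, a Lipschitz estimate for the state is
enough, and it is only needed in $L^2$ under the Girsanov measure given by the adjoint equation. Under
that measure it follows from one test function and Gronwall's lemma (Proposition~\ref{stab}).
(ii) The measurability of $\partial_vH_\theta$ in $\theta$ is deduced there from the continuity of the
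adjoint processes, which takes a long computation with stochastic exponentials. We read the continuity
of $\theta\mapsto\partial_vH_\theta$ in $L^1$ off the expansion of the cost, because that expansion is
uniform over bounded sets of controls (Proposition~\ref{expansion} and Lemma~\ref{meas}).
(iii) The supremum over $\cQ$ is treated there by computing the directional derivative of $J$ along
weakly convergent subsequences, before applying the minimax theorem. We apply the minimax theorem
directly on all of $\cQ$, and the measure it returns is automatically a worst case
(Theorem~\ref{VI}).

Compared with \cite{HWZ}, the theorem is the same and the contribution is the shorter route. No result
of \cite{HWZ} is used, nor any estimate for linear BSDEs with unbounded coefficients. Beyond the
solvability of \eqref{state}, BMO theory enters once, in \eqref{Gamma}. The individual devices have
earlier sources. First, the formula for the cost difference is the classical computation behind
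sufficient conditions, including \cite[Theorem 5.6]{HWZ}. Estimates of cost differences through the
Hamiltonian also underlie the method of successive approximations of Kerimkulov, \v Si\v ska and
Szpruch \cite{KSS} and of Ji and Xu \cite{JX}. Second, exponential test functions come from
\cite{Kob}. The Girsanov density that we use appears as a weight in \cite{HJX,HWZ}, and \cite{HLW}
estimates perturbations of the backward state under the corresponding measure by convex duality.
Third, the use of a minimax theorem to select $\bar Q$ is taken from \cite{HJ,HW}. Keeping the
zeroth-order term when linearizing a maximum is a standard device in minimax optimization; see Polak
\cite{Polak}.

Section~\ref{s2} contains two examples. Section~\ref{s3} gives the setting and the stability estimate,
Section~\ref{s4} the variational inequality, and Section~\ref{s5} the necessary and the sufficient
conditions.

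\section{Two examples}\label{s2}

The examples illustrate the two main steps and are not used in the proofs.

\begin{example}[risk-sensitive control]
Fix $\theta$ and let $f_\theta=\frac\alpha2|z|^2$ with $\alpha\ne0$. The difference of two backward
states $(Y,Z)$ and $(\bar Y,\bar Z)$ satisfies
\[
d\Delta Y=-\tfrac\alpha2|\Delta Z|^2dt+\Delta Z^\top(dW-\alpha\bar Z\,dt).
\]
Under the measure $\widetilde\PP$ that makes $W-\int\alpha\bar Z\,dt$ a Brownian motion, the unbounded
process $\bar Z$ disappears and $e^{\alpha\Delta Y}$ is a bounded martingale. Thus
\[
\Delta Y(0)=\alpha^{-1}\ln\widetilde\E\big[e^{\alpha\Delta Y(T)}\big]
=\widetilde\E[\Delta Y(T)]+O\big(\widetilde\E|\Delta Y(T)|^2\big).
\]
This is a first-order expansion, and no variational equation was needed for it.
\end{example}

\begin{example}[two scenarios]
Let $\Theta=\{-1,1\}$, let $\cQ$ consist of all probability measures on $\Theta$, and take $V=[-1,1]$,
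$x_0=0$, $b_\theta=v$, $\phi_\theta(x)=\theta\sin x$, with all other coefficients zero. Then
$J(v)=|\E\sin\int_0^Tv\,dt|$. So $\bar v=0$ is optimal, and every $Q\in\cQ$ is a worst case for it. Here
$\partial_vH_\theta=\theta$, and the maximum principle holds only for the uniform measure. Hence an
arbitrary worst case will not do, and $\bar Q$ has to be selected.
\end{example}

\section{Problem formulation}\label{s3}

\subsection{Notation and four standard results}

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$, $(\mathcal F_t)$ its augmented filtration, and
$\cP$ the progressive $\sigma$-field. For a progressive process $\varphi$ and $\ell\ge1$, put
\[
\|\varphi\|_\ell^\ell=\E\int_0^T|\varphi|^\ell dt,\qquad
\|\varphi\|_{\cS^\ell}^\ell=\E\sup_{t\le T}|\varphi(t)|^\ell,\qquad
\|\varphi\|_{\cH^{2,\ell}}^\ell=\E\Big(\int_0^T|\varphi|^2dt\Big)^{\ell/2}.
\]
The last two norms define the spaces $\cS^\ell$ (of continuous processes) and $\cH^{2,\ell}$. For a
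continuous martingale $M$ with $M_0=0$, write $\cE(M)=\exp(M-\frac12\langle M\rangle)$ and
$\|M\|^2_{BMO}=\sup_\tau\|\E[\langle M\rangle_T-\langle M\rangle_\tau\,|\,\mathcal F_\tau]\|_{L^\infty}$,
where $\tau\le T$ runs over stopping times. We write $\varphi\cdot W=\int_0^\cdot\varphi^\top dW$.
Besides basic stochastic calculus, we use the following results.

\begin{enumerate}
\item[(F1)] \emph{Reverse H\"older inequality} \cite[Theorems 2.3 and 3.1]{Kaz}. If $\|M\|_{BMO}\le K$,
then $\cE(M)$ is a martingale and $\E[\cE(M)_T^\kappa]\le C$, where $\kappa>1$ and $C$ depend only on
$K$.

\item[(F2)] \emph{Quadratic BSDEs} (\cite{Kob}; see \cite[Chapter 7]{Zhang}). Consider a scalar BSDE
whose terminal value is bounded by $K$ and whose progressive generator $G$ satisfies $|G(t,0,0)|\le K$
and
\[
|G(t,y,z)-G(t,y',z')|\le K|y-y'|+K(1+|z|+|z'|)|z-z'|.
\]
It has a unique solution with $Y$ bounded and $Z\in\cH^{2,2}$. Both $|Y|$ and $\|Z\cdot W\|_{BMO}$ are
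bounded by a constant depending only on $K$ and $T$.

\item[(F3)] \emph{Lipschitz BSDEs in $L^\kappa$} \cite[Proposition 3.2 and Theorem 4.2]{BDHPS}. Let
$\kappa>1$, let $G(t,q,r)$ be a progressive $\R^n$-valued generator that is $K$-Lipschitz in $(q,r)$,
and let $\eta$ be $\mathcal F_T$-measurable with $|\eta|+\int_0^T|G(s,0,0)|ds\in L^\kappa$. The BSDE
with data $(\eta,G)$ has a unique solution in $\cS^\kappa\times\cH^{2,\kappa}$. Its norm on $[t,T]$ is
at most $C\big\||\eta|+\int_t^T|G(s,0,0)|ds\big\|_{L^\kappa}$, with $C=C(\kappa,K,T)$.

\item[(F4)] \emph{Minimax theorem} \cite[Theorem 2]{Fan}. Let $\mathcal C$ be a nonempty convex set and
$\mathcal K$ a nonempty compact convex subset of a Hausdorff topological vector space. If
$F:\mathcal C\times\mathcal K\to\R$ is affine in each variable and continuous in the second, then
$\max_{\mathcal K}\inf_{\mathcal C}F=\inf_{\mathcal C}\max_{\mathcal K}F$.
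\end{enumerate}

\subsection{The control system}

\begin{definition}
The set $\Vad$ of admissible controls consists of the progressive $V$-valued processes $v$ with
$\|v\|_\ell<\infty$ for every $\ell\ge1$.
\end{definition}

The coefficients are Borel functions, and $D$ denotes the gradient in all variables except $t$ and
$\theta$. If $V$ has empty interior, derivatives in $v$ are taken within its affine hull, so that
gradients in $v$ lie in the linear span of $V-V$. This does not change their pairing with any $u-u'$,
$u,u'\in V$.

\begin{assumption}\label{A1}
The following hold with one constant $L$, for all $\theta,\theta'$ and all values of the arguments.
\begin{enumerate}[(i)]
\item $b_\theta,\sigma_\theta,f_\theta,\Phi_\theta$ are continuously differentiable in the variables
other than $t$, and $Db_\theta$, $D\sigma_\theta$, $Df_\theta$ are $L$-Lipschitz in these variables.
\item $|b_\theta(t,0,0,v)|+|\sigma_\theta(t,0,v)|\le L(1+|v|)$, $\ |f_\theta(t,x,x',0,0,v)|\le L$, and
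$|\Phi_\theta|\le L$.
\item $Db_\theta$, $D\sigma_\theta$, $D\Phi_\theta$ and $\partial_{(x,x',y,v)}f_\theta$ are bounded by
$L$, and $|\partial_zf_\theta|\le L(1+|z|)$.
\item $|h_\theta-h_{\theta'}|\le L\,\dist(\theta,\theta')$ for $h=b,\sigma,f,\Phi,D\Phi$.
\item $\cQ$ is a nonempty, convex, weakly compact set of Borel probability measures on $\Theta$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{A2}
For $h=\phi,\gamma$, the function $h_\theta$ has an $L$-Lipschitz gradient,
$|h_\theta(0)|+|Dh_\theta(0)|\le L$, and $|h_\theta-h_{\theta'}|\le L\,\dist(\theta,\theta')$.
\end{assumption}

\begin{remark}
These conditions follow from Assumptions 1 and 2 of \cite{HWZ}. The bounds and Lipschitz constants left
unnamed there are understood to be uniform in $(t,\theta)$, which is how that paper uses them (see its
Theorem 3.2, Lemma 4.2 and Proposition 4.4). As in \cite{HWZ}, $D\Phi_\theta$ need not be Lipschitz in
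$(x,x')$. We do not need the local compactness of $\Theta$, the boundedness of
$\phi_\theta,\gamma_\theta$, or the regularity in $\theta$ of any gradient other than $D\Phi_\theta$.
\end{remark}

In this section $C$ denotes constants depending only on $L$, $T$, $x_0$ and the dimensions. The forward
equation in \eqref{state} has Lipschitz coefficients, so it has a unique solution, which lies in every
$\cS^\ell$. By (F2) the backward equation is uniquely solvable, with $|Y^v_\theta|\le C$ and
$\|Z^v_\theta\cdot W\|_{BMO}\le C$. Set
\[
U^v_\theta=\big(X^v_\theta,\E[X^v_\theta],Y^v_\theta,Z^v_\theta,v\big),\qquad
\xi^v_\theta=\big(X^v_\theta(T),\E[X^v_\theta(T)]\big),\qquad
\Gamma^v_\theta=\cE\big(\partial_zf_\theta(\cdot,U^v_\theta)\cdot W\big).
\]
Since $|\partial_zf_\theta|\le L(1+|z|)$, (F1) and Doob's inequality give an exponent $\kappa\in(1,2]$,
independent of $\theta$ and $v$, such that the martingale $\Gamma^v_\theta$ satisfies
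\begin{equation}\label{Gamma}
\|\Gamma^v_\theta\|_{\cS^\kappa}\le C.
\end{equation}
We fix this $\kappa$ and define $m$ by $\frac1\kappa+\frac2m=1$. H\"older's inequality, on $\Omega$ or on
$[0,T]\times\Omega$, then reads
\begin{equation}\label{Holder}
\|\alpha\beta^2\|_{L^1}\le\|\alpha\|_{L^\kappa}\|\beta\|_{L^m}^2.
\end{equation}
The Burkholder--Davis--Gundy and Gronwall inequalities give the usual forward estimates
\begin{equation}\label{forward}
\|X^v_\theta\|_{\cS^m}\le C(1+\|v\|_m),\qquad
\|X^{v'}_{\theta'}-X^v_\theta\|_{\cS^m}\le C\big(\dist(\theta,\theta')+\|v'-v\|_m\big).
\end{equation}

The next proposition is our only estimate for the difference of two backward states. It covers changes
of the control and of the parameter at once.

\begin{proposition}\label{stab}
Under Assumption~\ref{A1}, for all $\theta,\theta'\in\Theta$ and $v,v'\in\Vad$,
\[
|Y^{v'}_{\theta'}(0)-Y^v_\theta(0)|^2+\E\int_0^T\Gamma^v_\theta\,|U^{v'}_{\theta'}-U^v_\theta|^2dt
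\le C\delta^2,\qquad\delta:=\dist(\theta,\theta')+\|v'-v\|_m.
\]
\end{proposition}

\begin{proof}
Let $\Delta$ denote the value at $(\theta',v')$ minus the value at $(\theta,v)$. Put
\[
\rho=\dist(\theta,\theta')+|\Delta X|+|\E[\Delta X]|+|\Delta v|,\qquad
\beta(t)=\partial_zf_\theta(t,U^v_\theta(t)),\qquad
d\widetilde\PP=\Gamma^v_\theta(T)\,d\PP.
\]
Since $|\Delta Y(T)|\le L(\dist(\theta,\theta')+|\Delta\xi|)$, the bounds \eqref{Gamma}--\eqref{forward}
yield
\begin{equation}\label{data}
\widetilde\E\Big[|\Delta Y(T)|^2+\int_0^T\rho^2dt\Big]\le C\delta^2.
\end{equation}
By Girsanov's theorem, $\widetilde W=W-\int_0^\cdot\beta\,dt$ is a $\widetilde\PP$-Brownian motion, and
\[
d\Delta Y=-a\,dt+\Delta Z^\top d\widetilde W,\qquad
a:=f_{\theta'}(t,U^{v'}_{\theta'})-f_\theta(t,U^v_\theta)-\beta^\top\Delta Z.
\]
To bound $a$, change the argument $z$ first, using that $\partial_zf_\theta$ is $L$-Lipschitz. Then
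change the other arguments and $\theta$, using Assumption~\ref{A1}(iii) and (iv). This gives
\[
|a|\le\tfrac L2|\Delta Z|^2+L(|\Delta Y|+\rho).
\]
Let $\psi(y)=\cosh((L+1)y)-1$, so that $\psi''-L|\psi'|\ge1$. On the bounded range of $\Delta Y$ we have
$\frac12y^2\le\psi(y)\le Cy^2$ and $|\psi'(y)|\le C|y|$. Hence the $\widetilde\PP$-drift of
$\psi(\Delta Y)$ satisfies
\[
\tfrac12\psi''(\Delta Y)|\Delta Z|^2-\psi'(\Delta Y)\,a\ \ge\ \tfrac12|\Delta Z|^2-C\big(|\Delta Y|^2+\rho^2\big).
\]
Integrate from $t$ to $\tau_j=T\wedge\inf\{s\ge t:\int_t^s|\Delta Z|^2\ge j\}$, take expectations, and let
$j\to\infty$. By bounded and monotone convergence and \eqref{data},
\[
\widetilde\E|\Delta Y(t)|^2+\widetilde\E\int_t^T|\Delta Z|^2ds
\le C\delta^2+C\int_t^T\widetilde\E|\Delta Y(s)|^2ds,\qquad t\in[0,T].
\]
Gronwall's lemma bounds the left side by $C\delta^2$. Together with \eqref{data} this proves the claim,
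because $\E\int_0^T\Gamma^v_\theta|\Delta U|^2dt=\widetilde\E\int_0^T|\Delta U|^2dt$.
\end{proof}

Under Assumption~\ref{A2}, it follows from \eqref{forward} and Proposition~\ref{stab} that
\begin{equation}\label{gLip}
|g_\theta(v)|\le C(1+\|v\|_m)^2,\qquad
|g_{\theta'}(v)-g_\theta(v)|\le C(1+\|v\|_m)\,\dist(\theta,\theta').
\end{equation}
In particular the cost \eqref{cost} is well defined. A control $\bar v\in\Vad$ is \emph{optimal} if
$J(\bar v)=\inf_{\Vad}J$. The set of worst cases for a control $v$ is
\[
\cQ^v=\Big\{Q\in\cQ:\int_\Theta g_\theta(v)\,Q(d\theta)=J(v)\Big\}.
\]

\section{Variational inequality}\label{s4}

From now on Assumptions~\ref{A1} and~\ref{A2} are in force and $\bar v\in\Vad$ is fixed. It is assumed
optimal only where this is stated. Constants may now depend on $\bar v$, but never on $\theta$. A bar
marks the objects associated with $\bar v$, such as $\bar U_\theta$, $\bar\xi_\theta$ and
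$\bar\Gamma_\theta$.

\subsection{Expansion of the cost}

With $\sigma^i_\theta$ and $r^i$ denoting the columns of $\sigma_\theta$ and of $r\in\R^{n\times d}$, the
Hamiltonian is
\[
H_\theta(t,x,x',y,z,v,p,q,r)=q^\top b_\theta(t,x,x',v)+\sum_{i=1}^d(r^i)^\top\sigma^i_\theta(t,x,v)
-pf_\theta(t,x,x',y,z,v).
\]
A derivative written with the single argument $t$ is evaluated along $\bar U_\theta(t)$ and
$(p_\theta,q_\theta,r_\theta)(t)$. The adjoint equation, which is equation (5.1) of \cite{HWZ}, is
\begin{equation}\label{adjoint}
\left\{
\begin{aligned}
dp_\theta(t)&=p_\theta(t)\,\partial_yf_\theta(t)\,dt+p_\theta(t)\,\partial_zf_\theta(t)^\top dW(t),\\
-dq_\theta(t)&=\big(\partial_xH_\theta(t)+\E[\partial_{x'}H_\theta(t)]\big)dt-r_\theta(t)\,dW(t),\\
p_\theta(0)&=-\partial_y\gamma_\theta(\bar Y_\theta(0)),\\
q_\theta(T)&=\partial_x\phi_\theta(\bar X_\theta(T))-p_\theta(T)\,\partial_x\Phi_\theta(\bar\xi_\theta)
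-\E\big[p_\theta(T)\,\partial_{x'}\Phi_\theta(\bar\xi_\theta)\big].
\end{aligned}
\right.
\end{equation}

\begin{lemma}\label{adj}
Equation \eqref{adjoint} has a unique solution in $\cS^\kappa\times\cS^\kappa\times\cH^{2,\kappa}$. Its
norm is at most $C$, and $|p_\theta|\le C\bar\Gamma_\theta$.
\end{lemma}

\begin{proof}
The first equation has the unique solution
$p_\theta(t)=p_\theta(0)\exp(\int_0^t\partial_yf_\theta(s)ds)\bar\Gamma_\theta(t)$, so \eqref{Gamma} gives
the claims on $p_\theta$. In the second equation, replace the term
$\E[\partial_{x'}b_\theta(t)^\top q_\theta(t)]$ by a bounded Borel function $\mu(t)$. By (F3) the new
equation has a unique solution $(q^\mu,r^\mu)$, and the map
$\mathcal T\mu(t):=\E[\partial_{x'}b_\theta(t)^\top q^\mu(t)]$ satisfies
\[
|\mathcal T0(t)|\le C,\qquad|\mathcal T\mu(t)-\mathcal T\mu'(t)|\le C\int_t^T|\mu-\mu'|\,ds.
\]
By Picard iteration, $\mathcal T$ has a unique fixed point, and it is bounded by $Ce^{CT}$. Now (F3)
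gives the bound on $(q_\theta,r_\theta)$.
\end{proof}

The lemma remains true for any smaller $\kappa>1$, so the solution does not depend on the choice of
exponent. Define
\[
\Lambda_\theta(t)=\partial_vH_\theta(t),\qquad
\Upsilon_\theta(v)=\E\int_0^T\langle\Lambda_\theta(t),v(t)-\bar v(t)\rangle\,dt.
\]
Since $\kappa\le2$, we have $\|r_\theta\|_\kappa\le C\|r_\theta\|_{\cH^{2,\kappa}}$. Also
$|\Lambda_\theta|\le C(|p_\theta|+|q_\theta|+|r_\theta|)$. Therefore
\begin{equation}\label{bounds}
\|q_\theta\|_\kappa+\|r_\theta\|_\kappa+\|\Lambda_\theta\|_\kappa\le C,\qquad
|\Upsilon_\theta(v)|\le C\|v-\bar v\|_m.
\end{equation}

For $v\in\Vad$ and $\theta\in\Theta$, let $R_h=h(w)-h(\bar w)-Dh(\bar w)(w-\bar w)$ be the Taylor remainder
of a coefficient $h$, where $w$ and $\bar w$ are its arguments under $v$ and $\bar v$. For example,
\[
R_\Phi=\Phi_\theta(\xi^v_\theta)-\Phi_\theta(\bar\xi_\theta)
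-\langle D\Phi_\theta(\bar\xi_\theta),\xi^v_\theta-\bar\xi_\theta\rangle.
\]
For the Hamiltonian, $(p_\theta,q_\theta,r_\theta)$ is held fixed, so that
$R_H=q_\theta^\top R_b+\sum_i(r^i_\theta)^\top R_{\sigma^i}-p_\theta R_f$.

\begin{lemma}\label{identity}
For all $v\in\Vad$ and $\theta\in\Theta$,
\begin{gather}
g_\theta(v)-g_\theta(\bar v)=\Upsilon_\theta(v)
+\E\Big[R_\phi+R_\gamma-p_\theta(T)R_\Phi+\int_0^TR_H\,dt\Big],\label{exact}\\
\E\Big[|R_\phi|+|R_\gamma|+\int_0^T|R_H|\,dt\Big]\le C\|v-\bar v\|_m^2.\label{rem}
\end{gather}
\end{lemma}

\begin{proof}
Drop the index $\theta$, and let $\Delta$ denote the value under $v$ minus the value under $\bar v$. The
Lipschitz continuity of the gradients and the bound $|p|\le C\bar\Gamma$ give
$|R_\phi|\le L|\Delta X(T)|^2$, $|R_\gamma|\le L|\Delta Y(0)|^2$ and
\[
|R_H|\le C(|q|+|r|)\big(|\Delta X|+|\E[\Delta X]|+|\Delta v|\big)^2+C\bar\Gamma|\Delta U|^2.
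\]
So \eqref{rem} follows from \eqref{Holder}, \eqref{forward}, \eqref{bounds} and Proposition~\ref{stab}.

Let $N=q^\top\Delta X+p\,\Delta Y$. Note that $dp=-\partial_yH\,dt-\partial_zH^\top dW$. By It\^o's
formula, the drift of $N$ is
\begin{align*}
&q^\top\Delta b+\sum_i(r^i)^\top\Delta\sigma^i-p\,\Delta f
-\langle\partial_xH+\E[\partial_{x'}H],\Delta X\rangle-\partial_yH\,\Delta Y-\langle\partial_zH,\Delta Z\rangle\\
&\qquad=\langle\Lambda,\Delta v\rangle+R_H
+\Big(\langle\partial_{x'}H,\E[\Delta X]\rangle-\langle\E[\partial_{x'}H],\Delta X\rangle\Big).
\end{align*}
Each term in the second line is $dt\times d\PP$-integrable, and the bracket has mean zero. Moreover
$\sup_t|N(t)|$ is integrable, because $p,q\in\cS^\kappa$, $\Delta X\in\cS^m$ and $\Delta Y$ is bounded.
The local martingale part of $N$ thus has an integrable supremum and is a martingale. Hence
\[
\E[N(T)]-N(0)=\Upsilon(v)+\E\int_0^TR_H\,dt.
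\]
On the other hand, the boundary conditions in \eqref{state} and \eqref{adjoint} give
\begin{align*}
\E[N(T)]-N(0)&=\E\big[\langle\partial_x\phi(\bar X(T)),\Delta X(T)\rangle+p(T)R_\Phi\big]
+\partial_y\gamma(\bar Y(0))\,\Delta Y(0)\\
&=g(v)-g(\bar v)-\E\big[R_\phi+R_\gamma-p(T)R_\Phi\big].
\end{align*}
Comparing the two expressions proves \eqref{exact}.
\end{proof}

The term $R_\Phi$ is absent from \eqref{rem} because $D\Phi_\theta$ is only continuous. To control it,
set, for $0<\lambda\le1$,
\[
\varepsilon_\theta(\lambda)=\lambda+\sup\Big\{\frac{|D\Phi_\theta(w+s\eta)-D\Phi_\theta(w)|}{1+|w|+|\eta|}:
\ w,\eta\in\R^{2n},\ 0\le s\le\lambda\Big\}.
\]
This function is bounded by $1+2L$ and is $2L$-Lipschitz in $\theta$. For each $\theta$ it decreases to
$0$ as $\lambda\downarrow0$. Indeed, for any $j$ the ratio is at most $2L/j$ when $|w|+|\eta|\ge j$, and
$D\Phi_\theta$ is uniformly continuous on the ball of radius $j$.

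\begin{proposition}\label{expansion}
Let $K>0$ and $\mathcal V_K=\{v\in\Vad:\|v\|_m\le K\}$, and write $v^\lambda=\bar v+\lambda(v-\bar v)$.
There is a constant $C_K$ such that, for all $v\in\mathcal V_K$, $\theta\in\Theta$ and $0<\lambda\le1$,
\begin{equation}\label{exp}
|g_\theta(v^\lambda)-g_\theta(\bar v)-\lambda\Upsilon_\theta(v)|\le C_K\,\lambda\,\varepsilon_\theta(\lambda).
\end{equation}
Moreover, the functions $\theta\mapsto\Upsilon_\theta(v)$, $v\in\mathcal V_K$, are equicontinuous at
every point of $\Theta$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{identity} to $v^\lambda\in\Vad$. We have
$\Upsilon_\theta(v^\lambda)=\lambda\Upsilon_\theta(v)$, and the right side of \eqref{rem} is at most
$C_K\lambda^2$. Put $\eta=(\xi^{v^\lambda}_\theta-\bar\xi_\theta)/\lambda$. Then
\[
|R_\Phi|=\Big|\int_0^\lambda\big\langle D\Phi_\theta(\bar\xi_\theta+s\eta)-D\Phi_\theta(\bar\xi_\theta),
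\eta\big\rangle\,ds\Big|
\le\lambda\,\varepsilon_\theta(\lambda)\,(1+|\bar\xi_\theta|+|\eta|)^2.
\]
By \eqref{forward}, the $L^m$ norms of $\bar\xi_\theta$ and $\eta$ are at most $C_K$. So \eqref{Holder}
gives $\E|p_\theta(T)R_\Phi|\le C_K\lambda\varepsilon_\theta(\lambda)$, which proves \eqref{exp}.

Using \eqref{exp} at $\theta$ and at $\theta'$, and \eqref{gLip} for $v^\lambda$ and $\bar v$, we get for
all $v\in\mathcal V_K$
\[
|\Upsilon_{\theta'}(v)-\Upsilon_\theta(v)|
\le C_K\Big(\frac{\dist(\theta,\theta')}{\lambda}+\varepsilon_\theta(\lambda)+\varepsilon_{\theta'}(\lambda)\Big).
\]
Let $\theta'\to\theta$, and then $\lambda\downarrow0$.
\end{proof}

\subsection{Variational inequality}

\begin{theorem}\label{VI}
Under Assumptions~\ref{A1} and~\ref{A2}, if $\bar v$ is optimal, there is $\bar Q\in\cQ^{\bar v}$ such that
\[
\int_\Theta\Upsilon_\theta(v)\,\bar Q(d\theta)\ge0\qquad\text{for all }v\in\Vad.
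\]
\end{theorem}

\begin{proof}
On $\Vad\times\cQ$ define
\[
F(v,Q)=\int_\Theta\big(g_\theta(\bar v)+\Upsilon_\theta(v)\big)Q(d\theta)-J(\bar v).
\]
This is affine in each variable. It is weakly continuous in $Q$, since the integrand is bounded and
continuous by \eqref{gLip}, \eqref{bounds} and Proposition~\ref{expansion}. Also $F(\bar v,Q)\le0$, with
equality exactly when $Q\in\cQ^{\bar v}$.

Fix $v\in\Vad$ and $K>\|v\|_m$. By \eqref{exp}, for every $Q\in\cQ$,
\[
\int_\Theta g_\theta(v^\lambda)\,Q(d\theta)-J(\bar v)
\le(1-\lambda)F(\bar v,Q)+\lambda F(v,Q)+C_K\lambda\int_\Theta\varepsilon_\theta(\lambda)\,Q(d\theta).
\]
Drop the first term on the right and take the supremum over $Q$. Since $\bar v$ is optimal,
\[
0\le\frac{J(v^\lambda)-J(\bar v)}\lambda
\le\max_{Q\in\cQ}F(v,Q)+C_K\max_{Q\in\cQ}\int_\Theta\varepsilon_\theta(\lambda)\,Q(d\theta).
\]
The last integral is a continuous function on the compact set $\cQ$, and it decreases pointwise to $0$ as
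$\lambda\downarrow0$. By Dini's theorem its maximum tends to $0$. Hence $\max_QF(v,Q)\ge0$ for every $v$.

By (F4) there is one $\bar Q\in\cQ$ with $F(v,\bar Q)\ge0$ for all $v\in\Vad$. The choice $v=\bar v$ shows
that $\bar Q\in\cQ^{\bar v}$, and therefore $F(v,\bar Q)=\int_\Theta\Upsilon_\theta(v)\bar Q(d\theta)$.
\end{proof}

\section{Necessary and sufficient maximum principles}\label{s5}

For each $\theta$, the process $\Lambda_\theta$ is determined only up to a $dt\times d\PP$-null set. To
integrate it in $\theta$, we choose jointly measurable versions.

\begin{lemma}\label{meas}
The map $\theta\mapsto\Lambda_\theta$ is continuous for the norm $\|\cdot\|_1$. There is a
$\mathcal B(\Theta)\otimes\cP$-measurable function which, for every $\theta$, equals $\Lambda_\theta$
$dt\times d\PP$-a.e.
\end{lemma}

\begin{proof}
Fix $u,u'\in V$. The controls $v_A=u\one_A+u'\one_{A^c}$, $A\in\cP$, all lie in one set $\mathcal V_K$, and
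\[
\Upsilon_\theta(v_A)-\Upsilon_\theta(v_\emptyset)=\E\int_0^T\one_A\langle\Lambda_\theta,u-u'\rangle\,dt.
\]
An integrable real progressive process $\varphi$ satisfies
$\|\varphi\|_1\le2\sup_{A\in\cP}|\E\int_0^T\one_A\varphi\,dt|$. Hence, by Proposition~\ref{expansion},
\[
\|\langle\Lambda_{\theta'}-\Lambda_\theta,u-u'\rangle\|_1
\le4\sup_{v\in\mathcal V_K}|\Upsilon_{\theta'}(v)-\Upsilon_\theta(v)|\longrightarrow0
\qquad\text{as }\theta'\to\theta.
\]
Finitely many vectors $u-u'$ span the space in which $\Lambda_\theta$ takes its values, so the first
claim follows.

The second claim is then standard. Take a dense sequence $(\theta_i)$ in $\Theta$, and let $\pi_j(\theta)$
be the first $\theta_i$ with $\|\Lambda_{\theta_i}-\Lambda_\theta\|_1<2^{-j}$. The map $\pi_j$ is Borel and
countably valued, so $\Lambda_{\pi_j(\theta)}(t,\omega)$ is $\mathcal B(\Theta)\otimes\cP$-measurable. For
each $\theta$ the errors are summable, so $\Lambda_{\pi_j(\theta)}\to\Lambda_\theta$ a.e. Take the limit
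where it exists, and $0$ elsewhere.
\end{proof}

We use this version from now on. By \eqref{bounds} and Fubini's theorem, for each $Q\in\cQ$ the process
$\Lambda^Q=\int_\Theta\Lambda_\theta\,Q(d\theta)$ is defined a.e., is progressive, and up to a null set
does not depend on the jointly measurable version. Moreover
\begin{equation}\label{Fubini}
\int_\Theta\Upsilon_\theta(v)\,Q(d\theta)=\E\int_0^T\langle\Lambda^Q(t),v(t)-\bar v(t)\rangle\,dt,
\qquad v\in\Vad.
\end{equation}

\begin{theorem}[Stochastic maximum principle]\label{main}
Let Assumptions~\ref{A1} and~\ref{A2} hold. Let $\bar v$ be an optimal control, with state
$(\bar X_\theta,\bar Y_\theta,\bar Z_\theta)$ and with adjoint processes $(p_\theta,q_\theta,r_\theta)$
given by \eqref{adjoint}. Then there is $\bar Q\in\cQ^{\bar v}$ such that, $dt\times d\PP$-a.e., for all
$u\in V$,
\begin{equation}\label{MP}
\begin{aligned}
\int_\Theta\big\langle\partial_vH_\theta\big(t,\bar X_\theta(t),\E[\bar X_\theta(t)],\bar Y_\theta(t),
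\bar Z_\theta(t),\bar v(t),p_\theta(t),q_\theta(t),r_\theta(t)\big),&\\
u-\bar v(t)\big\rangle\,\bar Q(d\theta)&\ge0.
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Take $\bar Q$ from Theorem~\ref{VI}. For $u\in V$, let $A=\{\langle\Lambda^{\bar Q},u-\bar v\rangle<0\}$
and $v=u\one_A+\bar v\one_{A^c}\in\Vad$. Theorem~\ref{VI} and \eqref{Fubini} give
\[
\E\int_0^T\one_A\langle\Lambda^{\bar Q},u-\bar v\rangle\,dt\ge0,
\]
so $A$ is a null set. Thus, outside a single null set, \eqref{MP} holds for all $u$ in a countable dense
subset of $V$. By continuity in $u$, it holds there for all $u\in V$.
\end{proof}

The sufficient condition comes from the same formula \eqref{exact}.

\begin{theorem}\label{suff}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $\bar v\in\Vad$ and $\bar Q\in\cQ^{\bar v}$ satisfy
\eqref{MP} a.e., for all $u\in V$. Suppose that for each $\theta$ the functions
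\[
\gamma_\theta,\qquad(x,x')\mapsto\phi_\theta(x)-p_\theta(T)\Phi_\theta(x,x'),\qquad
H_\theta\big(t,\,\cdot\,,p_\theta(t),q_\theta(t),r_\theta(t)\big)
\]
are convex, the second a.s.\ and the third $dt\times d\PP$-a.e. Then $\bar v$ is optimal.
\end{theorem}

\begin{proof}
Let $v\in\Vad$. By convexity, $R_\gamma$, $R_\phi-p_\theta(T)R_\Phi$ and $R_H$ are nonnegative. Since
$\bar Q\in\cQ^{\bar v}$, it follows from \eqref{exact}, \eqref{Fubini} and \eqref{MP} that
\[
J(v)-J(\bar v)\ge\int_\Theta\big(g_\theta(v)-g_\theta(\bar v)\big)\bar Q(d\theta)
\ge\int_\Theta\Upsilon_\theta(v)\,\bar Q(d\theta)\ge0.\qedhere
\]
\end{proof}

\begin{remark}
Theorem 5.6 of \cite{HWZ} assumes that $H_\theta$, $\phi_\theta$, $\gamma_\theta$ are convex and that
$\Phi_\theta$ is concave. A bounded concave function on $\R^{2n}$ is constant, so those hypotheses imply
the ones of Theorem~\ref{suff}.
\end{remark}

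\end{document}
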